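# Optimal weights in block iterative methods: counterexamples and short proofs of corrected convergence theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikazad and Abbasi stated that their sequential and simultaneous block iterative methods with optimal weights converge for every consistent convex feasibility problem. We show that both statements are false, already for two closed convex cones in $\mathbb R^4$ and $\mathbb R^5$, respectively. We also give short proofs of corrected statements. For every consistent problem, the distance from the iterates to the feasible set tends to zero. The whole sequence converges if it does not depend on the feasible point used to define the weights, or if the methods are modified to use nonnegative weights. The unmodified methods also converge for polyhedral sets, and hence for every consistent linear feasibility problem.

*Keywords:* block iterative methods, convex feasibility problem, optimal weights, counterexample.
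*2020 MSC:* Primary 65K05, 90C25; Secondary 65F10.

## 1. Introduction

Many models in image reconstruction and signal processing ask for a point common to finitely many closed convex sets $C_1,\dots,C_m\subseteq\mathbb R^n$. This is the convex feasibility problem (CFP), called the linear feasibility problem (LFP) when the constraints are linear equations or inequalities. Projection methods for it are surveyed in [4]. Block iterative methods combine several projections in one step, traditionally with convex weights; see [1], and [7] for linear equations.

Nikazad and Abbasi [10] allow arbitrary real weights, chosen to minimize the distance to a fixed point $x^*$ of $C=\bigcap_i C_i$. Their main results [10, Theorems 3.2 and 3.3] assert that the resulting sequential and simultaneous methods converge to a point of $C$ whenever $C\ne\emptyset$. Each proof first finds a feasible cluster point $\bar x$, and then substitutes $\bar x$ for $x^*$ in a monotonicity estimate. This substitution is not justified, because the iterates depend on $x^*$.

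**Both theorems are false as stated, so no proof of them at full strength can be given.** We give counterexamples, and short proofs of the following corrected statements, always assuming $C\neq\emptyset$.

- The iterates are bounded and all their cluster points are feasible (Theorem 3.2).
- They converge if they do not depend on the choice of $x^*\in C$, which makes the substitution legitimate. Versions of both methods with nonnegative weights converge without this assumption (Theorem 3.3).
- The original methods converge if each $C_i$ is a polyhedron or has $x^*$ in its interior (Theorem 5.1).

The simplification comes from one observation. An optimal step satisfies Pythagoras' identity, and it is at least as long as each projection step in its block. This replaces the contraction factors, infinite products and case distinction of [10], treats both methods at once, and needs no bound on the weights.

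Several of the ideas used are known. The proof of Theorem 3.3 is a standard argument of quasi-Fejér and Opial type; see [5] and [3, Proposition 2.4]. Optimized nonnegative combinations of projection directions appear, with other objectives, in the work of Kiwiel [8] and Pang [11]. Our counterexample uses the fact that successive projections onto slowly turning lines lose little norm, a device familiar from divergent products of projections [9]. It also uses points in convex position with an oscillating extra coordinate, as Cominetti, Roshchina and Williamson [6] did for a different problem. We know of no earlier correction or other proof of the theorems of [10]. The proofs below use only elementary properties of projections.

Section 2 states the algorithms, and Section 3 gives the convergence results for general convex sets. Section 4 contains the counterexamples and can be read directly after Section 2. Section 5 treats the LFP.

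## 2. Preliminaries and algorithms

Throughout, $C_1,\dots,C_m\subseteq\mathbb R^n$ are closed and convex, $C=\bigcap_i C_i\neq\emptyset$, and $\{1,\dots,m\}=B_1\cup\dots\cup B_q$. Let $P_i$ be the projection onto $C_i$, and call $r_i(x)=P_i(x)-x$ the *residual*.

The projection $p$ of $x$ onto a closed convex set $D$ satisfies $\langle x-p,y-p\rangle\le0$ for all $y\in D$. In particular,
$$\|r_i(x)\|^2\le\langle r_i(x),c-x\rangle\qquad(c\in C_i), \tag{2.1}$$
and consequently $\|P_i(x)-c\|\le\|x-c\|$.

As in [10, Lemma 2.4], fix a *reference point* $x^*\in C$. Put
$$V_s(x)=\operatorname{span}\{r_i(x):i\in B_s\},\qquad T_s(x)=\operatorname*{argmin}_{y\in x+V_s(x)}\|x^*-y\|.$$
Thus $T_s(x)=x+\sum_{i\in B_s}w_ir_i(x)$, where the real numbers $w_i$ are the *optimal weights*. The two methods of [10] are as follows.

**Algorithm 2.1 (sequential).**
*Initialization:* choose $x^0\in\mathbb R^n$.
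*Iterative step:*
$$x^{k,0}=x^k,\qquad x^{k,s}=T_s(x^{k,s-1})\quad(s=1,\dots,q),\qquad x^{k+1}=x^{k,q}.$$

**Algorithm 2.2 (simultaneous).**
*Initialization:* choose $y^0\in\mathbb R^n$.
*Iterative step:*
$$y^{k,s}=T_s(y^k)\quad(s=1,\dots,q),\qquad y^{k+1}=\operatorname*{argmin}_{y\in\Omega^k}\|x^*-y\|,$$
where $\Omega^k=\operatorname{span}\{y^{k,1},\dots,y^{k,q}\}$.

Following [10], we call the points $x^{k,s}$ and $y^{k,s}$ *atomic steps*, and the passage from $k$ to $k+1$ a *cycle*. A limit need not equal $x^*$, since Algorithm 2.1 does not move from a feasible starting point.

We also consider the *nonnegative versions* of the two algorithms, obtained by taking instead
$$V_s(x)=\operatorname{cone}\{r_i(x):i\in B_s\},\qquad \Omega^k=y^k+\operatorname{cone}\{y^{k,s}-y^k:1\le s\le q\}.$$
Here $\operatorname{cone}$ denotes the set of nonnegative linear combinations, which is closed for finitely many vectors. In statements about both algorithms, the letter $z$ stands for $x$ or $y$.

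## 3. Convergence for general convex sets

One lemma covers every minimization performed by the algorithms.

**Lemma 3.1.** *Let $K$ be a closed convex cone, for example a subspace, and let $x^+$ be the point of $x+K$ nearest to $x^*$. Then*
$$\|x^+-x\|^2=\|x-x^*\|^2-\|x^+-x^*\|^2, \tag{3.1}$$
*and $\|r_i(x)\|\le\|x^+-x\|$ whenever $r_i(x)\in K$.*

**Proof.** We have $\langle x^*-x^+,y-x^+\rangle\le0$ for $y\in x+K$. The choices $y=x$ and $y=2x^+-x$ give $x^*-x^+\perp x^+-x$, which proves (3.1). The choice $y=x^++r_i(x)$, together with (2.1), gives
$$\|r_i(x)\|^2\le\langle r_i(x),x^*-x\rangle\le\langle r_i(x),x^+-x\rangle\le\|r_i(x)\|\,\|x^+-x\|.\qquad\square$$

**Theorem 3.2.** *For Algorithms 2.1 and 2.2, and for their nonnegative versions, $\|z^k-x^*\|$ is nonincreasing and*
$$z^{k,s}-z^k\to0,\qquad z^{k+1}-z^k\to0. \tag{3.2}$$
*Every cluster point of $(z^k)$ lies in $C$, and $\operatorname{dist}(z^{k,s},C)\to0$.*

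**Proof.** Lemma 3.1 applies to the moves $x^{k,s-1}\mapsto x^{k,s}$ and $y^k\mapsto y^{k,s}$. It also applies to $y^{k,s}\mapsto y^{k+1}$ in Algorithm 2.2, with $K=\Omega^k$, and to $y^k\mapsto y^{k+1}$ in its nonnegative version. By (3.1), and since $y^{k,s}\in\Omega^k$, we have in all cases
$$\|z^{k+1}-x^*\|\le\|z^{k,s}-x^*\|\le\|z^k-x^*\|.$$
Hence $\Delta_k=\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2\to0$.

By the lemma, each of these moves in cycle $k$, and each residual computed in that cycle, has length at most $\sqrt{\Delta_k}$. This gives (3.2), and also $\operatorname{dist}(z^k,C_i)\le q\sqrt{\Delta_k}$ for every $i$. So all cluster points lie in $C$. The last assertion follows because the iterates are bounded. $\square$

**Theorem 3.3.** *The sequence of atomic steps converges to a point of $C$ in each of the following cases:*

*(a) Algorithm 2.1 or 2.2 is used, and the sequence generated from the given starting point is the same for every reference point $x^*\in C$;*

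*(b) the nonnegative version of either algorithm is used;*

*(c) Algorithm 2.1 is used, and from some cycle on its weights can be chosen nonnegative.*

**Proof.** By Theorem 3.2, $(z^k)$ has a cluster point $c\in C$. It suffices to show that $\|z^k-c\|$ converges, since its limit is then $0$ and (3.2) applies. In case (a), this follows from Theorem 3.2 with reference point $c$.

In cases (b) and (c), let $x\mapsto x^+$ be the move $x^{k,s-1}\mapsto x^{k,s}$ or $y^k\mapsto y^{k+1}$, with $k$ large. Then $x^+-x$ is a nonnegative combination of the $r_i(x)$, so $\langle x^+-x,c-x\rangle\ge0$ by (2.1). Using (3.1),
$$\|x^+-c\|^2\le\|x-c\|^2+\|x^+-x\|^2=\|x-c\|^2+\|x-x^*\|^2-\|x^+-x^*\|^2.$$
Thus $\|z^k-c\|^2+\|z^k-x^*\|^2$ is eventually nonincreasing. Its second term converges, hence so does the first. $\square$

**Remark 3.4.** Condition (a) holds for Algorithm 2.1 when all $C_i$ are affine, because every residual is then orthogonal to $C-C$. Condition (c) holds when each block has one element, because a nonzero residual then has weight $\langle r_i(x),x^*-x\rangle/\|r_i(x)\|^2\ge1$.

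## 4. Counterexamples for general convex sets

We now show that $C\ne\emptyset$ alone does not imply convergence of the original algorithms. We first prescribe a divergent sequence, and then build sets that force the algorithm to follow it.

**Theorem 4.1.** *There are closed convex cones $C_1,C_2\subseteq\mathbb R^4$ for which Algorithm 2.1, with the single block $B_1=\{1,2\}$, reference point $x^*=0$ and starting point $x^0=(1,1,1,0)$, does not converge.*

**Proof.** *The sequence.* For $k\ge0$ put
$$t_k=2^{-k},\qquad \sigma_k=\sin\log(k+1),\qquad v^k=(1,t_k,t_k^2,\sigma_k).$$
The sequence $(\sigma_k)$ diverges, while $|\sigma_{k+1}-\sigma_k|\le1/(k+1)$. Moreover,
$$1\le\|v^k\|\le2,\qquad\langle v^k,v^{k+1}\rangle>0,\qquad\sum_k\|v^{k+1}-v^k\|^2<\infty.$$
Let $x^0=v^0$, and let $x^{k+1}$ be the projection of $x^k$ onto the line $\mathbb Rv^{k+1}$. Then $x^k=\lambda_kv^k$ with $0<\lambda_k\le\|x^k\|\le2$.

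The angle $\theta_k$ between $v^k$ and $v^{k+1}$ lies in $(0,\pi/2)$, and $\sin\theta_k\le\|v^{k+1}-v^k\|$. So $\sum_k\sin^2\theta_k<\infty$, and
$$\|x^k\|^2\ge\|x^0\|^2\prod_{j\ge0}(1-\sin^2\theta_j)>0.$$
Hence $\inf_k\lambda_k>0$. The first and last coordinates of $x^k$ are $\lambda_k$ and $\lambda_k\sigma_k$, so $(x^k)$ diverges.

*The cones.* Put $a^k=(-\tfrac34t_k^2,\,2t_k,\,-1,\,0)$. Then $\|a^k\|\le3$, $\langle a^k,a^j\rangle\ge1$, and
$$\langle a^k,v^j\rangle=\tfrac14t_k^2-(t_j-t_k)^2.$$
This equals $\tfrac14t_k^2$ for $j=k$ and $0$ for $j=k+1$. For all other $j$ it is at most $-\tfrac5{16}t_k^2$, since $|t_j-t_k|\ge\tfrac34t_k$.

The unit vector $u^k=(x^k-x^{k+1})/\|x^k-x^{k+1}\|$ is orthogonal to $v^{k+1}$. Define
$$a_1^k=a^k+\tfrac1{16}t_k^2u^k,\qquad a_2^k=a^k-\tfrac1{16}t_k^2u^k.$$
These perturbations change $\langle a^k,v^j\rangle$ by at most $\tfrac18t_k^2$, and do not change it when $j=k+1$. Therefore, for $i=1,2$,
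$$\langle a_i^k,x^k\rangle>0,\qquad\langle a_i^k,x^j\rangle\le0\quad(j\ne k). \tag{4.1}$$
Also, for all $j$ and $k$,
$$\langle a_i^j,a_i^k\rangle\ge1-\tfrac6{16}-\tfrac1{256}>0. \tag{4.2}$$
Define the closed convex cones
$$C_i=\{x\in\mathbb R^4:\langle a_i^j,x\rangle\le0\text{ for all }j\ge0\},\qquad i=1,2.$$
Both contain $x^*=0$.

*The algorithm generates $(x^k)$.* The half-space $\{x:\langle a_i^k,x\rangle\le0\}$ contains $C_i$. By (4.1), the projection of $x^k$ onto it is $p=x^k-\mu a_i^k$, where $\mu=\langle a_i^k,x^k\rangle/\|a_i^k\|^2>0$. For $j\ne k$, (4.1) and (4.2) give
$$\langle a_i^j,p\rangle=\langle a_i^j,x^k\rangle-\mu\langle a_i^j,a_i^k\rangle\le0.$$
So $p\in C_i$, and hence $P_i(x^k)=p$. It follows that
$$V_1(x^k)=\operatorname{span}\{a_1^k,a_2^k\}=\operatorname{span}\{a^k,u^k\}.$$
This subspace contains $x^{k+1}-x^k$ and is orthogonal to $x^{k+1}$. Thus $x^{k+1}$ is the point of $x^k+V_1(x^k)$ nearest to $0$, that is, $x^{k+1}=T_1(x^k)$. $\square$

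One more coordinate gives the corresponding result for the simultaneous method.

**Theorem 4.2.** *There are two closed convex cones in $\mathbb R^5$, a reference point in their intersection and a starting point for which the atomic steps of Algorithm 2.2, with a single block, do not converge.*

**Proof.** Keep the preceding notation. Take the cones $C_i\times\mathbb R$, the reference point $(0,1)\in\mathbb R^4\times\mathbb R$, and $y^0=(x^0,1)$.

Suppose that $y^k=\tau_k(x^k,1)$ with $\tau_k>0$. Projection onto a cone is positively homogeneous, so the residuals at $y^k$ span $V_1(x^k)\times\{0\}$. As above, $y^{k,1}=\tau_k(x^{k+1},1)$. Projecting $(0,1)$ onto the line spanned by this vector gives
$$y^{k+1}=\tau_{k+1}(x^{k+1},1),\qquad\tau_{k+1}=\frac1{1+\|x^{k+1}\|^2}\ge\frac15.$$
By induction these formulas hold for all $k$. Convergence of $(y^{k,1})$ or of $(y^k)$ would therefore imply convergence of $(x^k)$. $\square$

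**Remark 4.3.** The derivation of [10, (3.14)] takes the optimal weights to be bounded. This also fails in general. In Theorem 4.1 we have $\|a_i^k\|\ge\frac{15}{16}$ and $\langle a_i^k,x^k\rangle\le\frac34t_k^2$, so $\|r_i(x^k)\|\le4^{-k}$. Bounded weights would make the steps summable, contrary to divergence.

## 5. Results for LFP

The cones of Section 4 are defined by infinitely many inequalities and have the reference point on their boundaries. Without either of these features, the original algorithms converge.

**Theorem 5.1.** *Suppose that each $C_i$ is a polyhedron or has $x^*$ in its interior. Then the atomic steps of Algorithm 2.1, and those of Algorithm 2.2, converge to a point of $C$. In particular, this holds for every consistent LFP.*

**Proof.** By Theorem 3.2, it suffices to prove that $(z^k)$ converges.

Suppose that $i\in B_s$, that $C_i$ contains the closed ball of radius $\rho>0$ about $x^*$, and that $r=r_i(x)\ne0$. Then (2.1), with $c=x^*-\rho r/\|r\|$, gives
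$$\rho\|r\|\le\langle r,x^*-x\rangle=\langle r,T_s(x)-x\rangle,$$
so $\|T_s(x)-x\|\ge\rho$. By (3.2), this occurs only finitely often. After that, replacing $C_i$ by $\mathbb R^n$ does not change the iterates. We may thus assume that each $C_i$ is given by finitely many linear inequalities.

Choose a cluster point $c$ of $(z^k)$ at which as few of these inequalities as possible are active. Let $W$ be the span of their normals, and let $Q$ be the orthogonal projection onto $W^\perp$. Suppose that $z^k\not\to c$. Choose $\varepsilon>0$, with $\varepsilon\ne2\|Qc\|$, so small that $\|z^k-c\|>\varepsilon$ infinitely often and that every inequality inactive at $c$ is strict on the closed ball $U$ of radius $2\varepsilon$ about $c$.

If $x\in U$, then $P_i(x)\in U$. So $P_i(x)$ can be moved slightly in any direction of $W^\perp$ without leaving $C_i$, which implies $r_i(x)\in W$. Hence
$$QT_s(x)=Qx\qquad(x\in U). \tag{5.1}$$

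Take $z^{k_\nu}\to c$, and let $l_\nu$ be the first index after $k_\nu$ with $\|z^{l_\nu}-c\|>\varepsilon$. Passing to a subsequence and using (3.2), we get $z^{l_\nu}\to c'$ with $\|c'-c\|=\varepsilon$. Every inequality active at the cluster point $c'$ is active at $c$. By the choice of $c$, the two active sets coincide. Thus
$$c'-c\in W^\perp,\qquad\|Qc'-Qc\|=\varepsilon. \tag{5.2}$$
Also by (3.2), for large $\nu$ all the points $z^k$ and $z^{k,s}$ with $k_\nu\le k<l_\nu$ lie in $U$.

For Algorithm 2.1, (5.1) now gives $Qx^{l_\nu}=Qx^{k_\nu}$. So $Qc'=Qc$, contradicting (5.2).

For Algorithm 2.2, (5.1) shows that $Qy^{k+1}$ is a multiple of $Qy^k$ for $k_\nu\le k<l_\nu$. In the limit, $Qc$ and $Qc'$ are linearly dependent. For $k\ge1$, the point $y^k$ is the projection of $x^*$ onto a subspace, so $\|y^k\|^2=\|x^*\|^2-\|y^k-x^*\|^2$ converges. Hence $\|c'\|=\|c\|$. Since $c$ and $c'$ have the same component in $W$, also $\|Qc'\|=\|Qc\|$. Therefore $Qc'=\pm Qc$, and (5.2) gives $\varepsilon\in\{0,2\|Qc\|\}$, a contradiction. $\square$

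**Remark 5.2.** When every $C_i$ is a hyperplane or a half-space, each move of Algorithm 2.1 projects onto one of finitely many affine subspaces through $x^*$. That special case of Theorem 5.1 also follows from the theorem of Amemiya and Andô [2], by which arbitrary products of finitely many orthogonal projections converge pointwise in $\mathbb R^n$.

## 6. Conclusions

For every consistent CFP, the methods of [10] produce bounded sequences whose distance to the feasible set tends to zero, but these sequences need not converge. They do converge for polyhedral sets, and whenever they are independent of the reference point. The nonnegative versions converge for every consistent CFP. We have not determined whether an added hypothesis of bounded weights would ensure convergence of the original methods.
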